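# The Optimal Rate of Two-Segment Approximation for Separable Convex Programming with Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization over a polytope of a sum of $n$ univariate convex Lipschitz functions and a linear term. Each function is replaced, adaptively, by at most two linear pieces on an interval. Let $V$ be the sum over the variables of Lipschitz constant times range. We give an algorithm whose error after $k$ such linear programs is

$$O\big(V\min\{k,n^{2/5}\}^{-3/2}\exp(-ck/n^{2/5})\big),$$

with absolute constants. Only linear programs are counted; univariate integration and root finding are taken as exact. We also prove an error bound $\Omega(Vk^{-3/2})$ for $k$ up to a constant times $n^{2/5}$. It holds for every deterministic method that sees the constraints only through primal and dual solutions of two-segment programs, with ties broken by the solver. In this model both exponents, $3/2$ and $2/5$, are best possible.

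**Key Words:** Separable convex programming, two-segment approximation, rate of convergence, oracle complexity

## 1. Introduction

Separable convex programs have long been solved by piecewise-linear approximation. In 1979, Meyer [11] showed that a fine grid is unnecessary, since two segments per variable, moved from one linear program to the next, suffice for convergence. Kao and Meyer [9] developed such secant methods for continuous convex objectives. In 1984, Ali, Charnes and Song [1] gave a version with adaptively placed segments. Their main result (Theorem 2 of [1]) is that every cluster point is optimal when the objective is differentiable. It gives no rate.

Complexity bounds came later. Hochbaum and Shanthikumar [8] need only logarithmically many linear programs, but their number of segments per variable grows with $n$ and with the subdeterminants of the constraint matrix. Chubanov [6] obtained a polynomial method free of subdeterminants. To our knowledge his is the best previous bound for local approximations of this kind, allowing on the order of $n$ auxiliary linear problems per halving of the error. Dong, Jiang, Lee, Padmanabhan and Ye [7] nearly settled a different question, the number of subgradient evaluations. Lower bounds for methods that use only linear objectives were given by Lan [10].

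In this paper we determine how fast a two-segment method can converge. Consider the program

$$\text{(P)}\qquad \min\ z(x,y)=\sum_{i=1}^n f_i(x_i)+g^Ty\qquad\text{s.t. }(x,y)\in K .$$

Here $K$ is a nonempty polytope on which $l\le x\le u$, with $l_i<u_i$. For example, $K$ may be given by $Ax+Dy=b$ and finite bounds, as in [1]. Each $f_i$ is convex on $[l_i,u_i]$ with a known Lipschitz constant $L_i>0$. Let $z^*$ be the optimal value, and put

$$V_i=L_i(u_i-l_i),\qquad V=\sum_i V_i .$$

A *two-segment function* is a convex function that equals $+\infty$ outside a compact interval $[l',u']$ and is affine on $[l',m]$ and on $[m,u']$ for some *junction* $m$. The ends $l',u'$ are its *artificial bounds*. A *call* submits two-segment functions $\varphi_1,\dots,\varphi_n$ and solves the linear program $\min_K\sum\varphi_i(x_i)+g^Ty$. If this is feasible, the solver returns a solution $(x,y)$ and prices $s\in\mathbb R^n$ such that

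$$s_i\in\partial\varphi_i(x_i)\ \text{ for all } i,\qquad (x,y)\text{ minimizes } s^Tx+g^Ty\text{ over }K. \tag{1}$$

Such prices exist by linear programming duality. The solver may return any triple satisfying (1). A *two-segment method* knows $f_i,L_i,l,u,g$ and learns about $K$ only through calls.

We show that error $\varepsilon V$, for $0<\varepsilon\le1$, is reached with

$$O\big(\min\{\varepsilon^{-2/3},\ n^{2/5}\log(2/\varepsilon)\}\big)$$

calls, whatever the constraints. No deterministic two-segment method improves on $\min\{\varepsilon^{-2/3},n^{2/5}\}$ by more than a constant factor.

The subproblems have the same form as in [1], but the segments are chosen differently. We keep running averages of the solutions and of the prices, and place the segments according to a smoothed duality gap. An iteration normally gives the new solution weight $1/T$. A smaller weight is needed only if some artificial bound has a very high price, and then that one variable reduces the gap by about $T^{3/2}/n$ times its target size. The two kinds of progress balance at $T\approx n^{2/5}$.

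Several ingredients are borrowed. The smoothing is modeled on the entropic barrier of Bubeck and Eldan [4], and we use self-concordance [13]. Averaging primal and dual answers is familiar from conditional gradient methods [2, 14]. Charging exceptional iterations to a potential resembles width reduction [5]. The lower bound starts from the resisting oracle of Nemirovski and Yudin [12] and uses vertex rounding in the manner of Beck and Fiala [3].

Section 2 describes the algorithm and section 3 proves its rate. Section 4 proves the lower bound. Section 5 discusses the work done between calls.

## 2. Algorithm

We first treat one variable and omit its index. Extend $f$ to $\mathbb R$ with slope $-L$ to the left of $l$ and slope $L$ to the right of $u$. For $\mu>0$ let

$$q(\sigma)=\log\int_{\mathbb R}\exp\big(\sigma t-f(t)/\mu\big)\,dt,\qquad |\sigma|<L/\mu,$$

and let $p$ be the convex conjugate of $q$.

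The derivatives $q',q'',q'''$ are the mean, variance and third central moment of a log-concave density, and $q'$ maps its domain onto $\mathbb R$. Every centered real log-concave variable satisfies $|EX^3|\le2(EX^2)^{3/2}$ [4, Lemma 2]. Hence $(q'')^{-1/2}$ is 1-Lipschitz. So is $(p'')^{-1/2}$, whose derivative is $q'''/2(q'')^{3/2}$ evaluated at $p'$. Integrating, for $F=p$ or $F=q$,

$$F(t+h)\le F(t)+F'(t)h+F''(t)h^2\qquad\text{if } F''(t)h^2\le\tfrac14. \tag{2}$$

In particular, $t+h$ then lies in the domain of $F$.

For $x\in\mathbb R$ and $|s|<L$, define the *local gap*

$$e(x,s,\mu)=p(x)+q(s/\mu)-xs/\mu\ \ge0 .$$

**Lemma 1.** Write $e=e(x,s,\mu)$.

(a) $f(x)-sx-\min_t\,(f(t)-st)\le\mu(2e+2)$.

(b) $e(x,s,\mu/(1+\gamma))\le(1+2\gamma)e+2\gamma$ for $\gamma\ge0$.

(c) If $l\le x\le u$ and $\mu\ge L(u-l)$, then $e(x,0,\mu)\le2$.

*Proof:* Let $G(t)=\big(f(t)-st-\min_{t'}(f(t')-st')\big)/\mu\ge0$ and $Z(\lambda)=\int\exp(-\lambda G)$. Gibbs' inequality states that every density $\pi$ satisfies

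$$\lambda E_\pi G+\int\pi\log\pi+\log Z(\lambda)\ge0 .$$

Moreover, $e$ is the minimum of the left side, at $\lambda=1$, over densities with mean $x$. It is attained by an exponential tilt $\pi$ of $\exp(-G)$.

If $G(t_0)=0$, convexity gives $G(t_0+2t)\ge2G(t_0+t)$, so $Z(1/2)\le2Z(1)$. Gibbs' inequality at $\lambda=1/2$ then yields

$$E_\pi G\le2e+2\log2\le2e+2 .$$

Jensen's inequality gives (a). For (b), use the same $\pi$ with $(1+\gamma)G$ and note that $Z(1+\gamma)\le Z(1)$.

For (c), the function $f(x)+L|t-x|$ has local gap zero at $(x,0)$ by symmetry. It exceeds $f(t)$ by an amount between $0$ and $2\mu$. Replacing it by $f$ does not raise $p$, and raises $q$ by at most 2. ∎

### The two segments

Fix $(\bar x,\bar s,\mu)$ with local gap $e$, and put

$$P(v)=p(\bar x+v)-p(\bar x)-\bar sv/\mu,\qquad Q(w)=q(\bar s/\mu+w)-q(\bar s/\mu)-\bar xw .$$

Then $P(0)=Q(0)=0$, $\min P=-e$, and $P'$ and $Q'$ are inverse functions. Also

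$$P(v)+Q(w)-vw=-e\qquad\text{when } w=P'(v). \tag{3}$$

For a parameter $T$, define $\Delta(v,w)=P(v)+Q(w)-Tvw$.

**Lemma 2.** Let $T\ge2^{14}$. There are numbers $v_-<0<v_+$, $v_0\in(v_-,v_+)$ and $w_\pm$ with $P'(v_-)\le w_-<w_+\le P'(v_+)$ such that

$$v_\pm P'(v_\pm)\ge\max\{\sqrt T/384,\ e/3\}, \tag{4}$$

and $\Delta\le(1-e/8)/T$ at the four corners $(v_-,w_-)$, $(v_0,w_-)$, $(v_0,w_+)$, $(v_+,w_+)$.

*Proof:* Let $a$ minimize $P$. Reflecting both arguments if necessary, assume $a\ge0$. Put

$$\beta=-P'(0)\ge0,\qquad \delta=P''(0)^{-1/2},\qquad \Lambda=\sqrt T/64\ge2,\qquad \eta=1/(4\sqrt T).$$

The Lipschitz property gives $P''(t)\ge(\delta+|t|)^{-2}$ everywhere, and $P''(t)\le(\delta-|t|)^{-2}$ for $|t|<\delta$. Further, $Q'(0)=a$ and $Q''(0)=1/P''(a)\le(\delta+a)^2$.

We shall take $v_0=m/T$ with $0\le m\le a$. Then

$$\Delta(v_0,w)=P(m/T)+Q(w)-mw .$$

*Case A: $e>\Lambda/2$.* Choose $v_+>a$ with $P(v_+)=-e/2$, and $v_-<0$ with $P(v_-)=e/3$. By convexity,

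$$v_+P'(v_+)\ge(v_+-a)P'(v_+)\ge e/2,\qquad v_-P'(v_-)\ge e/3,$$

which proves (4).

Put $w_+=0$. Since $Q(-\beta)=-e$, there is $w_-\in(-\beta,0)$ with $Q(w_-)=-2e/3$. Let $m=Q'(w_-)\in(0,a)$. At the two outer corners, $\Delta\le-e/3$.

By (3), $P(m)=mw_--e/3\le-e/3$, and so $P(m/T)\le-e/(3T)$. Finally, $Q(w)-mw$ vanishes at $w_+=0$ and is minimized at $w_-$. This settles the two inner corners.

*Case B: $e\le\Lambda/2$.* Choose $v_+>a$ and $v_-<0$ with $v_\pm P'(v_\pm)=\Lambda$, so that (4) holds. Put $w_\pm=4P'(v_\pm)/T$. By convexity,

$$P(v_\pm)\le\Lambda,\qquad Q(w_\pm)\le w_\pm Q'(w_\pm)\le w_\pm v_\pm=4\Lambda/T .$$

Thus $\Delta\le-2\Lambda\le-e$ at the outer corners.

From (2), $-e\le P(\delta/2)\le-\beta\delta/2+1/4$, so $\beta\delta\le2e+1/2$. For $|v|\le\delta/2$ we have $|P'(v)+\beta|\le1/\delta$, and hence $vP'(v)\le e+3/4<\Lambda$. It follows that $|v_\pm|\ge\delta/2$ and $v_+\ge(\delta+a)/3$. As $w_\pm=1/(16\sqrt T\,v_\pm)$, both $w_\pm$ lie in

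$$W=\big[-\eta/\delta,\ \eta/(\delta+a)\big].$$

It remains to bound $\Delta(v_0,\cdot)$ on $W$.

If $a\le\delta$, take $m=a$. Then $P(a/T)\le-e/T$, and (2) gives $Q(w)-aw\le4\eta^2=1/(4T)$ on $W$, as required.

If $a>\delta$, define $m$ by

$$\frac1{\delta+m}=\frac1{\delta+a}+\frac\eta\delta .$$

Then $m/(\delta+m)>1/2-\eta>1/3$ and $\delta+m\ge\frac12\min\{a,\delta/\eta\}$. Therefore

$$\tfrac16\min\{a,\delta/\eta\}\le m\le\min\{a,\delta/\eta\}.$$

We have $\beta\ge\int_0^a(\delta+t)^{-2}dt\ge1/(2\delta)$, so $\beta\delta/\eta\ge2\sqrt T\ge e$. Convexity gives $\beta a\ge e$. Consequently

$$\beta m\ge e/6,\qquad m/\delta\le2\beta m .$$

Since $m/(T\delta)\le4/\sqrt T\le1/32$, inequality (2) yields

$$P(m/T)\le-\frac{\beta m}T+\Big(\frac m{T\delta}\Big)^2\le-\frac{15\beta m}{16T}.$$

Next, $-P'(m)\ge\int_m^a(\delta+t)^{-2}dt=\eta/\delta$. So $Q'\ge m$ on $[-\eta/\delta,0]$, and $Q(w)-mw\le0$ there. For $0\le w\le\eta/(\delta+a)$, inequality (2) and the definition of $m$ give

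$$Q(w)-mw\le\frac{(a-m)\eta}{\delta+a}+\eta^2=\eta^2\Big(2+\frac m\delta\Big)\le\frac{1+\beta m}{8T}.$$

On all of $W$, therefore,

$$\Delta(v_0,w)\le\frac{1/8-13\beta m/16}{T}\le\frac{1-e/8}{T}.\qquad∎$$

The two-segment function $\varphi$ associated with $(\bar x,\bar s,\mu,T)$ has artificial bounds $\bar x+Tv_\pm$, junction $\bar x+Tv_0$, left slope $\bar s+\mu Tw_-$ and right slope $\bar s+\mu Tw_+$.

Given $s\in\partial\varphi(x)$, put

$$v=\frac{x-\bar x}T,\qquad w=\frac{s-\bar s}{\mu T}.$$

The point $(v,w)$ lies on the staircase that joins the four corners and continues vertically at both ends. Define its *admissible step* by

$$\theta(v,w)=\begin{cases}P'(v_+)/w,& w>P'(v_+),\\ P'(v_-)/w,& w<P'(v_-),\\ 1,&\text{otherwise.}\end{cases}$$

It is less than 1 only if $x$ is at an artificial bound.

**Lemma 3.** For $0<\theta\le\theta(v,w)$, the point $\theta w$ is in the domain of $Q$, and

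$$P(\theta v)+Q(\theta w)-\theta Tvw\le\theta(1-e/8)/T. \tag{5}$$

If $\theta=\theta(v,w)<1$, the right side may be decreased by $T^{3/2}/1536$.

*Proof:* The point $\theta w$ lies between $P'(v_-)$ and $P'(v_+)$, and hence in the domain. The left side of (5) is convex in $\theta$ and vanishes at 0. It therefore suffices to take $\theta=\theta(v,w)$.

Suppose $\theta=1$. Since $\Delta$ is convex in each argument separately, Lemma 2 gives (5) between consecutive corners. For $v=v_+$ and $w_+\le w\le P'(v_+)$, we have $\partial\Delta/\partial w=Q'(w)-Tv_+<0$. So (5) holds there too, and the other end is symmetric.

Suppose $\theta<1$. Then $v=v_\pm$ and $\theta w=P'(v)$. Put $S=vP'(v)$. Convexity gives $P(\theta v)\le\theta S\le S$, and (3) gives $Q(\theta w)\le S$. By (4), the left side of (5) is at most

$$(2-T)S\le-\frac{TS}2\le-\frac{T^{3/2}}{1536}-\frac{Te}{12}.\qquad∎$$

### Algorithm

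**Step 0.** Put $\omega_i=\frac12(V_i/V+1/n)$, so that $\sum\omega_i=1$. Make a call with $\varphi_i=0$ on $[l_i-1,u_i+1]$, obtaining $(\bar x,\bar y)$. Set $\bar s=0$, $\bar c=g^T\bar y$ and $\mu=2V$.

**Step 1.** Set $\rho=(2V/\mu)^{2/3}$ and $T=2^{14}\min\{\rho,n^{2/5}\}$. For each $i$, form the function $\varphi_i$ associated with $f_i$ and $(\bar x_i,\bar s_i,\omega_i\mu,T)$.

**Step 2.** Make a call with these functions, obtaining $(x,y,s)$. Let $\theta$ be the least of the $n$ admissible steps, and put $\alpha=\theta/T$.

**Step 3.** Replace $(\bar x,\bar y,\bar s,\bar c)$ by

$$(1-\alpha)(\bar x,\bar y,\bar s,\bar c)+\alpha\,(x,\ y,\ s,\ s^Tx+g^Ty).$$

Replace $\mu$ by $\mu/(1+\alpha/32)$ and return to Step 1.

The point $(\bar x,\bar y)$ stays in $K$. Since $\bar x_i$ lies between the artificial bounds, every call is feasible. Lemma 3 keeps $|\bar s_i|<L_i$. By (1), at all times

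$$\bar c\le\min_K\,(\bar s^Tx+g^Ty). \tag{6}$$

## 3. Convergence

The analysis uses the quantities

$$\kappa=\bar s^T\bar x+g^T\bar y-\bar c\ge0,\qquad e_i=e(\bar x_i,\bar s_i,\omega_i\mu),\qquad \Psi=\frac\kappa\mu+\sum_i\omega_ie_i\ge0 .$$

Call an iteration *short* if $\theta<1$, and *full* otherwise.

**Lemma 4.** An iteration changes $\Psi$ to a value at most

$$(1-\alpha/16)\Psi+2\alpha .$$

In a short iteration this bound may be decreased by $T^{3/2}/(3072n)$. At all times $\Psi\le32$ and $z(\bar x,\bar y)-z^*\le66\mu$.

*Proof:* First perform the averaging with $\mu$ fixed, and mark the new values by $+$. Direct expansion gives

$$e_i^+-e_i=P_i(\theta v_i)+Q_i(\theta w_i)-\theta^2v_iw_i,$$

$$\kappa^+=(1-\alpha)\kappa-\alpha(1-\alpha)(s-\bar s)^T(x-\bar x).$$

Now $(s-\bar s)^T(x-\bar x)=\mu T^2\sum\omega_iv_iw_i$ and $\alpha(1-\alpha)T^2=\theta T-\theta^2$. Hence, by Lemma 3,

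$$\Psi^+-\Psi=-\frac{\alpha\kappa}\mu+\sum_i\omega_i\big[P_i(\theta v_i)+Q_i(\theta w_i)-\theta Tv_iw_i\big]\le\alpha-\frac\alpha8\Psi .$$

In a short iteration, the variable that determines $\theta$ contributes a further $-\omega_iT^{3/2}/1536$, and $\omega_i\ge1/(2n)$.

By Lemma 1(b), the reduction of $\mu$ turns $\Psi^+$ into at most $(1+\alpha/16)\Psi^++\alpha/16$. This proves the first two assertions.

Initially $\kappa=0$ and $\omega_i\mu\ge V_i$, so $\Psi\le2$ by Lemma 1(c). Induction gives $\Psi\le32$. Finally, (6) implies

$$z^*\ge\bar c+\sum_i\min_t\,(f_i(t)-\bar s_it).$$

Lemma 1(a) then gives $z(\bar x,\bar y)-z^*\le\kappa+\mu\sum\omega_i(2e_i+2)\le66\mu$. ∎

Thus $66\mu$ is a certified error bound and can serve as a stopping test.

**Lemma 5.** Every iteration with $\rho\le n^{2/5}$ is full.

*Proof:* Here $T^{3/2}=2^{22}V/\mu$. For variable $i$ we have $|P_i'|<2L_i/(\omega_i\mu)$ and $\omega_i\ge V_i/(2V)$. By (4),

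$$T|v_\pm|\ge\frac{T^{3/2}\omega_i\mu}{768L_i}\ge\frac{2^{21}}{768}(u_i-l_i)>u_i-l_i .$$

Both artificial bounds lie outside $[l_i,u_i]$, so neither is reached. ∎

**Theorem 1.** Let $(x^k,y^k)\in K$ be the point $(\bar x,\bar y)$ after $k\ge1$ iterations, that is, after $k+1$ calls. There are absolute constants $C,c>0$ such that, for every program (P) and every choice of answers satisfying (1),

$$z(x^k,y^k)-z^*\le CV\,\min\{k,n^{2/5}\}^{-3/2}\exp\big(-ck/n^{2/5}\big).$$

*Proof:* Put $n_0=n^{2/5}$ and $b=2^{-20}$. The quantity $\rho$ starts at 1 and increases. A full iteration multiplies it by

$$\Big(1+\frac1{32T}\Big)^{2/3}\ge1+\frac1{64T}=1+\frac b{\min\{\rho,n_0\}}.$$

By Lemma 5, $\rho_k\ge1+bk$ up to the first index $k_1$ with $\rho_{k_1}\ge n_0$. In particular, $k_1\le n_0/b$.

From then on $T=2^{14}n_0$, and $T^{3/2}/(3072n)\ge2^{23}/T$. Suppose that $j'$ of the next $j$ iterations are short. Summing Lemma 4 over these $j$ iterations gives

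$$2^{23}j'/T\le32+2j/T,$$

so $j'\le n_0+j/2$. At least $j/2-n_0$ of the iterations are therefore full. Using $1+b/n_0\ge\exp(b/(2n_0))$ and $j=k-k_1\ge k-n_0/b$, we get

$$\rho_k\ge n_0\exp\big(bk/(4n_0)-1\big)\qquad(k\ge k_1).$$

Together with the bound for $k<k_1$, this shows that for all $k\ge1$,

$$\rho_k\ge b\min\{k,n_0\}\exp\big(bk/(4n_0)-1\big).$$

By Lemma 4 the error is at most $66\mu=132V\rho_k^{-3/2}$. ∎

**Corollary 1.** Every cluster point of $(x^k,y^k)$ is optimal. The error is $O(Vk^{-3/2})$ uniformly in $n$. For $0<\varepsilon\le1$, error $\varepsilon V$ is reached within $O(\min\{\varepsilon^{-2/3},n^{2/5}\log(2/\varepsilon)\})$ calls.

*Proof:* The first assertion follows from the continuity of $z$. The second holds because $t^{3/2}\exp(-ct)$ is bounded for $t\ge1$. The third follows from the second and from Theorem 1. ∎

## 4. Lower Bound

Fix a deterministic two-segment method that makes at most $k$ calls and then outputs a feasible point. Put $N=k+1$ and assume $n\ge1600N^{5/2}$. Define

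$$R=20N,\qquad M=\Big\lfloor\frac n{200N^{3/2}}\Big\rfloor\ge8N,\qquad X=[-R,R]^n,$$

$$\psi(t)=\max\{|t|-1,0\},\qquad \chi(t)=\max\{-1,\min\{t,1\}\}.$$

We apply $\chi$ to vectors componentwise. The hard program has a single linear variable:

$$\min\ \sum_i\psi(x_i)+y\qquad\text{s.t. } x\in X,\quad |y|\le11nR,\quad y\ge\ell_t(x)\ \ (t=1,\dots,N). \tag{7}$$

Here $L_i=1$ and $V=40Nn$. The affine function $\ell_t$ will be chosen at call $t$.

A call whose domain misses $X$ is infeasible and reveals nothing, so we may assume there are none. We may also assume that exactly $k$ calls are made. We treat the output $\hat x$ as call $N$, with $\varphi_i$ the indicator function of $\{\hat x_i\}$.

### The adversary

Before call $t$, the adversary holds the earlier answers $(x^j,y^j)$ and functions $\ell_j$. It also holds a set $I_t$ of variables and signs $\sigma_i$ for $i\notin I_t$. Initially $I_1=\{1,\dots,n\}$. Put

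$$\lambda_t=2-\frac{t-1}N,\qquad \psi_t(x)=\sum_{i\in I_t}\psi(x_i),$$

$$H_t(x)=\lambda_t\psi_t(x)-\sum_{i\notin I_t}(\sigma_ix_i+1)-5M(t-1).$$

It maintains the following, for all $j,j'<t$:

$$n-|I_t|\le3M(t-1), \tag{8}$$

$$y^j\ge H_t(x^j)+\frac{t-j}N\psi_t(x^j), \tag{9}$$

$$\ell_j(x^{j'})\le y^{j'},\quad\text{with equality if } j=j'. \tag{10}$$

Each earlier call $j$ has also produced an index $i_j$, a sign $\tau_j$ and a vector $\xi^j\in[-1,1]^n$. The vectors $\xi^j$ are pairwise orthogonal. Put

$$\zeta^t=\frac1{4\sqrt N}\sum_{j<t}\xi^j .$$

Let $J$ be obtained from $I_t$ by deleting:

- the indices $i_1,\dots,i_{t-1}$;
- the indices with $|\zeta^t_i|>1/2$;
- the indices with $M\psi(x_i^j)>\frac{t-j}N\psi_t(x^j)$ for some $j<t$.

Since $\|\zeta^t\|_2^2\le n/16$, the second group has at most $n/4$ members. The third has at most $\sum_{j<t}MN/(t-j)\le2MN^{3/2}$. With (8) and $MN^{3/2}\le n/200$, this gives $|J|\ge n/2+2N$.

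Let call $t$ have artificial bounds $l_i',u_i'$ and junctions $m_i$. Put

$$r=\min\Big\{R,\ \min_{i\in J}\min\{-l_i',u_i'\}\Big\}.$$

Choose $i_t\in J$ and $\tau_t=\pm1$ so that $\tau_tx_{i_t}\le r$ for all $x\in X$ within the artificial bounds.

Consider the polytope of vectors in $[-1,1]^n$ that are supported on $J$ and orthogonal to $\chi(m)$ and to all $\chi(x^j)$ and $\xi^j$ with $j<t$. Let $\xi^t$ be one of its vertices. There are at most $2N$ orthogonality equations, so at least $|J|-2N$ entries equal $\pm1$. Hence

$$\|\xi^t\|_2^2\ge n/2. \tag{11}$$

Define

$$A_t(x)=H_t(x)-M(\tau_tx_{i_t}+1),\qquad B_t(x)=H_t(x)-(\xi^t)^T\chi(x),$$

$$h=\max\{\ell_1,\dots,\ell_{t-1},A_t,B_t\}.$$

These functions are polyhedral and convex. For $B_t$ this holds because $\lambda_t\psi-\xi_i^t\chi$ has successive slopes $-\lambda_t,-\xi^t_i,\lambda_t$.

For $j<t$ we have $-(\tau_tx^j_{i_t}+1)\le\psi(x^j_{i_t})$. The definition of $J$ and (9) therefore give $A_t(x^j)\le y^j$. Also $B_t(x^j)=H_t(x^j)\le y^j$. With (10),

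$$h(x^j)\le y^j\qquad(j<t). \tag{12}$$

Let $x$ minimize $\sum\varphi_i+h$ over $X$, and put $y=h(x)$. By duality there is $s$ with $s_i\in\partial\varphi_i(x_i)$ such that

$$\ell_t(\cdot):=y-s^T(\,\cdot-x)\le h(\cdot)\quad\text{on }X. \tag{13}$$

This defines $\ell_t$. Put $d=H_t(x)-y$. From $y\ge A_t(x)$ and $y\ge B_t(x)$,

$$d\le M(r+1),\qquad d\le(\xi^t)^T\big(\chi(x)-\chi(m)\big). \tag{14}$$

The next lemma is where the restriction to two segments is used. It lets the adversary concentrate the improvement $d$ on a few variables.

**Lemma 6.** There are $x'\in X$, a set $D\subseteq J$ with $|D|\le3M$, and signs $\sigma_i$ for $i\in D$, such that:

(i) $s_i\in\partial\varphi_i(x_i')$ for all $i$, and $\ell_j(x')=\ell_j(x)$ for $j\le t$;

(ii) $x_i'=x_i$ for $i\notin J$, and $\psi(x_i')\le\psi(x_i)$ for $i\notin D$;

(iii) $\sum_{i\in D}(\sigma_ix_i'+1)\ge d-5M$.

*Proof:* If $d\le5M$, take $x'=x$ and $D=\emptyset$. Otherwise $r>4$ by (14).

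If at least $2M$ indices in $J$ have $|x_i|\ge r/2$, let $D$ consist of $2M$ of them. Take $\sigma_i=\operatorname{sign}x_i$ and $x'=x$. The sum in (iii) is then at least $M(r+2)\ge d$.

In the remaining case, let

$$E=\{i\in J:\ |x_i|<r/2,\ \chi(x_i)\ne\chi(m_i)\}.$$

For $i\in E$ write $\chi(x_i)-\chi(m_i)=\sigma_id_i$, with $\sigma_i=\pm1$ and $0<d_i\le2$. The indices with $|x_i|\ge r/2$ contribute at most $4M$ to the second bound in (14), so $\sum_Ed_i\ge d-4M$. Choose $\vartheta\in(0,1]$ with $\vartheta\sum_Ed_i=d-5M$.

Consider the polytope of all $\nu\in[0,r/2]^E$ satisfying

$$\sum_{i\in E}\nu_i=d-5M,\qquad \sum_{i\in E}\sigma_i(\nu_i-\vartheta d_i)\frac{\partial\ell_j}{\partial x_i}=0\quad(j\le t).$$

It contains $(\vartheta d_i)_{i\in E}$. Let $\nu$ be a vertex and $D$ its support. At most $t+1$ entries lie strictly between their bounds. At most $2M$ entries equal $r/2$, since $d-5M\le Mr$. Thus $|D|\le3M$.

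Set $x_i'=x_i+\sigma_i(\nu_i-\vartheta d_i)$ on $E$, and $x_i'=x_i$ elsewhere. The values $\ell_j(x)$ are preserved. For $i\in E$, the definition of $\chi$ gives

$$\sigma_ix_i-d_i\ge\max\{\sigma_im_i,-1\}.$$

Therefore

$$\max\{\sigma_im_i,-1\}+\nu_i\le\sigma_ix_i'\le r. \tag{15}$$

The segment of $\varphi_i$ that leaves $m_i$ in direction $\sigma_i$ extends at least to $\sigma_ir$. It contains $x_i$ in its interior, so its slope is $s_i$. By (15) it also contains $x_i'$. This proves (i), and (15) also shows $x'\in X$.

For $i\in E\setminus D$ we have $-1\le\sigma_ix_i'\le\sigma_ix_i$, which proves (ii). Summing $\sigma_ix_i'+1\ge\nu_i$ over $D$ proves (iii). ∎

The adversary answers $(x^t,y^t,s^t)=(x',y,s)$ and puts $I_{t+1}=I_t\setminus D$, keeping the signs on $D$.

**Lemma 7.** Properties (8)–(10) are preserved, and every answer satisfies (1) for the final program (7).

*Proof:* Property (8) is immediate. Property (10) follows from (12), (13) and Lemma 6(i).

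For any point $\tilde x$,

$$H_{t+1}(\tilde x)+\frac{\psi_{t+1}(\tilde x)}N=H_t(\tilde x)-\sum_{i\in D}\big(\lambda_t\psi(\tilde x_i)+\sigma_i\tilde x_i+1\big)-5M. \tag{16}$$

Each summand is nonnegative, because $\lambda_t\ge1$. This preserves (9) for $j<t$. At $\tilde x=x'$, parts (ii) and (iii) of Lemma 6 bound the right side of (16) by $H_t(x)-d=y$. This is (9) for $j=t$.

On $X$, all $A_t$ and $B_t$ are bounded in absolute value by $11nR$. By induction from (13), so is every $y^t$. Thus (10) shows that $(x^t,y^t)$ is feasible in (7). The constraint $y\ge\ell_t(x)$ is tight at this point, so the point minimizes $(s^t)^Tx+y$ over the feasible set. ∎

**Theorem 2.** Let $k\ge0$ and $n\ge1600(k+1)^{5/2}$. For every deterministic two-segment method making at most $k$ calls, there are a program (7) and answers satisfying (1) for which the method's feasible output has error at least

$$\frac V{11000\,(k+1)^{3/2}}.$$

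*Proof:* Let $(\hat x,\hat y)$ be the output. By (1) for call $N$, $x^N=\hat x$. Properties (9) and (10) give

$$\hat y\ge\ell_N(\hat x)=y^N\ge H_{N+1}(\hat x).$$

Since $\psi(t)-\sigma t-1\ge-2$ for $\sigma=\pm1$, property (8) yields

$$z(\hat x,\hat y)\ge-6MN-5MN=-11MN .$$

We now exhibit a better point. Let $\zeta=\zeta^{N+1}$. An entry of $\zeta^t$ changes by at most $1/4$ per call, and stops changing once its absolute value exceeds $1/2$. Hence $\zeta\in[-1,1]^n$. By orthogonality and (11),

$$(\xi^t)^T\zeta\ge\frac n{8\sqrt N}\ge25MN\qquad(t=1,\dots,N).$$

Obtain $x^*$ from $\zeta$ by setting $x^*_{i_t}=\tau_tR$ for every $t$. This is possible because the $i_t$ are distinct. Then

$$\sum_i\psi(x_i^*)\le NR\le2.5MN .$$

By (16), $H_t(x^*)\le H_1(x^*)\le5MN$. Moreover,

$$M(\tau_tx^*_{i_t}+1)\ge20MN,\qquad (\xi^t)^T\chi(x^*)\ge25MN-2N\ge20MN .$$

So $A_t(x^*)$ and $B_t(x^*)$ are at most $-15MN$ for all $t$. By (13) and induction, the same is true of every $\ell_t(x^*)$. Thus $(x^*,-15MN)$ is feasible, and $z^*\le-12.5MN$.

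The error is at least $1.5MN$. The bound follows from $M\ge n/(400N^{3/2})$ and $V=40Nn$. ∎

**Corollary 2.** Let $k(n,\varepsilon)$ be the least number of calls with which a deterministic two-segment method guarantees error $\varepsilon V$ on all programs (P) with $n$ nonlinear variables. Then

$$1+k(n,\varepsilon)=\Theta(\varepsilon^{-2/3})\qquad\text{for } n^{-3/5}\le\varepsilon\le1 .$$

For $0<\varepsilon\le n^{-3/5}$, and with absolute constants $c',C'>0$,

$$c'\,n^{2/5}\le1+k(n,\varepsilon)\le C'\,n^{2/5}\Big(1+\log\frac1{\varepsilon n^{3/5}}\Big).$$

*Proof:* The upper bounds follow from Theorem 1. Theorem 2 gives

$$1+k(n,\varepsilon)\ge\min\{(n/1600)^{2/5},\ (11000\varepsilon)^{-2/3}\}.\qquad∎$$

## 5. Computational Aspects

Each call is a linear program with the original constraints and at most $2n$ bounded segment variables, as in [1]. If the constraints describe a network, the call is a minimum cost flow problem with each nonlinear arc doubled.

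Between calls, the algorithm evaluates univariate integrals and solves monotone univariate equations. We have treated these operations as exact. If only values of $f_i$ are available, one may first interpolate each $f_i$ linearly on $\lceil1/\varepsilon\rceil$ equal cells. This preserves convexity and the Lipschitz constants, changes the objective by at most $\varepsilon V$, and makes the integrals elementary. We do not claim the small evaluation counts of [6, 7]. The constants have not been optimized, and no computational tests have been made.

Theorem 2 uses the solver's freedom to choose among optimal answers. It does not cover randomized methods, or methods that inspect the constraints, use more segments, or add auxiliary variables. Whether the logarithmic factor in Corollary 2 is necessary for $\varepsilon$ far below $n^{-3/5}$ remains open.
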